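# Memoryless Smoothed Online Convex Optimization and the Distance to Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memoryless algorithms for smoothed online convex optimization with $\alpha$-polyhedral costs, and ask how well they can adapt to the norm in which switching is charged. For every finite-dimensional norm and all sufficiently small $\alpha$, we show that the best competitive ratio of a memoryless algorithm is $\Theta(D/\sqrt\alpha)$, where $D$ is the Banach–Mazur distance to Euclidean space. Consequently, the rate $O(1/\sqrt\alpha)$ is attainable in a Banach space if and only if the space is isomorphic to a Hilbert space. For $\ell_p^d$ we determine the ratio for all $p$, all $d\ge2$ and all $\alpha\le1$, up to universal constants. It is
$$\min\Big\{\frac{d^{\theta}}{\sqrt\alpha},\ \frac1{\sqrt\alpha}+\frac{\theta}{\alpha}\Big\},\qquad \theta=\Big|\frac12-\frac1p\Big|.$$
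Thus, for each fixed $p\neq2$, no memoryless algorithm improves in high dimension on jumping to the minimizer by more than a constant factor. These results use the customary requirement that memoryless rules commute with translations and dilations. The last conclusion also holds for arbitrary position-dependent rules that tolerate noise in their state.

## 1 Introduction

In this paper we determine how the geometry of the switching cost limits memoryless algorithms for smoothed online convex optimization (SOCO). In round $t$ a learner is shown a convex function $f_t$ and selects a point $x_t$. She pays the *hitting cost* $f_t(x_t)$ and the *switching cost* $\|x_t-x_{t-1}\|$, and her total is compared with that of the best trajectory in hindsight.

For general convex costs the competitive ratio must grow with the dimension $d$ (Friedman and Linial, 1993). Ratio $d+1$ is attainable in every norm by an algorithm that uses the entire history (Sellke, 2020). Chen, Goel and Wierman (2018) removed the dependence on $d$ for *$\alpha$-polyhedral* costs, which rise with slope at least $\alpha$ from their minimizers. Their algorithm, Online Balanced Descent (OBD), is $(3+O(1/\alpha))$-competitive in $\ell_2$. It is also *memoryless*: its move depends only on its position and the current cost.

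Later work clarified the dependence on $\alpha$. Jumping to the minimizer is $\max\{1,2/\alpha\}$-competitive in every norm (Zhang et al., 2021), and this is optimal for $\alpha\ge1$ (Zhang et al., 2026). So the interesting regime is small $\alpha$. There, Lin showed that a variant called Greedy OBD is $O(1/\sqrt\alpha)$-competitive in Euclidean space, and that this is optimal among memoryless, rotation- and scale-invariant algorithms. That result is reported by Christianson et al. (2022).

**Non-Euclidean switching costs.** Many switching costs are not Euclidean. Counting the servers switched on or off, for example, gives an $\ell_1$ norm. Chen et al. suggest two approaches to such norms. One is to run OBD in a nearby Euclidean norm and pay the distortion. The other, in their Theorem 9, is to look for a mirror map suited to the given norm. In regret minimization, adapting to the geometry can turn a polynomial dependence on $d$ into a logarithmic one. This raises a question that seems not to have been studied:

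> Can a memoryless algorithm adapt to a non-Euclidean norm, or must it pay for the distance to Euclidean space?

**Contributions of this paper.** We show that it must pay. If a norm on $\mathbb R^d$, $d\ge2$, has distance $D$ from Euclidean, then the optimal memoryless ratio $\mathrm{CR}$ satisfies
$$c\min\Big\{\frac D{\sqrt\alpha},\ \frac1{\sqrt\alpha}+\frac{\log D}{\alpha\log d}\Big\}\ \le\ \mathrm{CR}\ \le\ K\min\Big\{\frac D{\sqrt\alpha},\ \frac1\alpha\Big\},\tag{1}$$
where $c$ and $K$ are universal. The lower bound, Theorem 5, is our main result. To our knowledge, no earlier lower bound for memoryless algorithms reflects the distortion of the norm.

The two sides of (1) match for every norm once $\alpha$ is small, and they never differ by more than a factor $O(\log d)$. For $\ell_p^d$ we close the gap by analyzing Greedy OBD with $\ell_p$ projections (Theorem 3). The dimension-free rate $1/\sqrt\alpha$ turns out to hold exactly in the window $|p-2|=O(\sqrt\alpha)$.

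Finally, a non-quadratic mirror map produces a rule that depends on absolute position. Theorem 14 proves an $\Omega_p(1/\alpha)$ bound in high-dimensional $\ell_p$, $p\ne2$, for all such rules that tolerate noise.

## 2 Memoryless Online Optimization with Switching Costs

Let $X$ be a real Banach space of dimension at least two. An instance consists of a point $x_0\in X$ and continuous convex functions $f_1,\dots,f_T:X\to[0,\infty)$. A trajectory costs $\sum_t\big(f_t(x_t)+\|x_t-x_{t-1}\|\big)$. Throughout, $0<\alpha\le1$ and all costs are $\alpha$-polyhedral.

**Definition 1.** A function $f$ with minimizer $v$ is **$\alpha$-polyhedral** if $f(y)\ge f(v)+\alpha\|y-v\|$ for all $y$.

By convexity, it is equivalent to require this only near $v$.

A rule of the form $x_t=\mathcal A(x_{t-1},f_t)$ can hide information in the low-order digits of its position. Lower bounds for memoryless algorithms exclude this by imposing invariance (Bansal et al., 2015; Bienkowski et al., 2019; Rutten et al., 2023). We impose only the symmetries that all norms share.

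**Definition 2.** A deterministic algorithm is **memoryless** if $x_t=\mathcal A(x_{t-1},f_t)$, where
$$\mathcal A\big(Sx,\ |\lambda|\,f\circ S^{-1}\big)=S\mathcal A(x,f)$$
for every map $Sy=\lambda y+b$ with $\lambda\in\mathbb R\setminus\{0\}$ and $b\in X$.

The rule may depend on $X$ and $\alpha$, and it need not be continuous. Section 5 considers a model with no invariance.

**Performance Metrics.** An algorithm is $C$-competitive if $\mathrm{cost}(ALG)\le C\cdot\mathrm{cost}(OPT)$ on every instance, where $OPT$ also starts at $x_0$. Let $\mathrm{CR}(X,\alpha)$ be the infimum of such $C$ over memoryless algorithms.

The Banach–Mazur distance $D(X)$ is the infimum of those $D$ for which some Hilbert norm satisfies $|y|\le\|y\|\le D|y|$ on $X$. It is classical that $D(X)\le\sqrt{\dim X}$ and $D(\ell_p^d)=d^{|1/2-1/p|}$ (see Tomczak-Jaegermann, 1989). The letters $c,K$ denote positive universal constants that may change from line to line. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also universal.

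## 3 A Competitive Algorithm

In this section we establish the upper bounds. We use Greedy OBD, introduced by Goel et al. (2019), which follows an OBD step with a short step toward the minimizer. Suppose first that $X$ is reflexive, smooth and strictly convex.

> **Algorithm 1** (Greedy OBD with parameter $\tau\in(0,1]$). In round $t$:
> 1. Observe $f_t$, with minimizer $v_t$.
> 2. Let $x_t'$ be the point of $\{f_t\le f_t(v_t)+l\}$ nearest to $x_{t-1}$, where $l\ge0$ is chosen so that $\|x_t'-x_{t-1}\|=l$.
> 3. Set $x_t=(1-\tau)x_t'+\tau v_t$.

Let $J$ be the gradient of $\frac12\|\cdot\|^2$. Define the *asymmetry* of the norm by
$$\varepsilon=\sup_{\|x\|=\|y\|=1}|\langle Jx,y\rangle-\langle Jy,x\rangle|.$$
It vanishes for Hilbert norms.

**Theorem 3.** *Let $W\ge8$ satisfy $W\varepsilon\le1$, and let $\tau=16/(W(W-1))$. Then Algorithm 1 is memoryless and has competitive ratio at most $W+2+21/(W\alpha)$.*

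**Corollary 4.** *Every $X$ satisfies $\mathrm{CR}(X,\alpha)\le K\min\{D(X)/\sqrt\alpha,\,1/\alpha\}$. If $X$ is $\ell_p^d$ or $\ell_p$, then also*
$$\mathrm{CR}(X,\alpha)\le K\Big(\frac1{\sqrt\alpha}+\frac{|1/2-1/p|}{\alpha}\Big).$$

The first assertion just combines the results of Lin and of Zhang et al. with a change of norm. The second does not follow that way, because $D(\ell_p)=\infty$ for $p\neq2$. Proofs are in Appendix A.

## 4 A Matching Lower Bound

Our main result shows that these simple algorithms are essentially the best possible.

**Theorem 5.** *Let $Y\subseteq X$ be a subspace of finite dimension $d\ge2$, and let $D=D(Y)$. Then*
$$\mathrm{CR}(X,\alpha)\ge c\min\Big\{\frac D{\sqrt\alpha},\ \frac1{\sqrt\alpha}+\frac{\log D}{\alpha\log d}\Big\}.$$

By compactness, $D(X)$ is the supremum of $D(Y)$ over finite-dimensional subspaces $Y$ (Joichi, 1966). Letting $\alpha\to0$ for each fixed $Y$ and using Corollary 4 gives the following.

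**Corollary 6.** *For every $X$,*
$$c\,D(X)\le\liminf_{\alpha\to0}\sqrt\alpha\,\mathrm{CR}(X,\alpha)\le\limsup_{\alpha\to0}\sqrt\alpha\,\mathrm{CR}(X,\alpha)\le K\,D(X).$$
*In particular, $\sqrt\alpha\,\mathrm{CR}(X,\alpha)$ is bounded if and only if $X$ is isomorphic to a Hilbert space.*

For $\ell_p^d$ we have $\log D/\log d=|1/2-1/p|$, so Theorem 5 and Corollary 4 match for all parameter values.

**Corollary 7.** *Let $1\le p\le\infty$, $d\ge2$ and $\theta=|1/2-1/p|$. Then*
$$\mathrm{CR}(\ell_p^d,\alpha)=\Theta\Big(\min\Big\{\frac{d^\theta}{\sqrt\alpha},\frac1{\sqrt\alpha}+\frac\theta\alpha\Big\}\Big),\qquad \mathrm{CR}(\ell_p,\alpha)=\Theta\Big(\frac1{\sqrt\alpha}+\frac\theta\alpha\Big).$$

### 4.1 A Geometric Interpretation

We outline the proof of Theorem 5 here and give the details in Appendices B–G.

The analysis of OBD rests on the fact that a Euclidean projection onto a convex set brings the algorithm closer to every point of the set. Our first lemma shows that every good memoryless algorithm has nearly this property, for a suitable notion of distance. Fix a $C$-competitive memoryless algorithm and put
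$$\delta=2\alpha C.$$

**Lemma 8.** *There is a continuous $\Psi:X\to[0,\infty)$, with $\Psi(\lambda y)=|\lambda|\Psi(y)$ and $\|y\|\le\Psi(y)\le C\|y\|$, that has the following property. For every finite-dimensional subspace $E$ and every linear hyperplane $H\subset E$, there is a linear projection $P$ of $E$ onto $H$ such that*
$$\Psi(Py)+\|y-Py\|\le\Psi(y)+\delta\|y\|\qquad(y\in E).\tag{2}$$

Kakutani (1939) proved that a three-dimensional normed space is Euclidean if each of its planes is the range of a norm-one projection. Gruber (1997) studied the stability of this kind of characterization. We therefore expect $\Psi$ to be nearly Euclidean. This alone is not enough. Lemma 8 bounds the distortion between $\Psi$ and $\|\cdot\|$ only by $C$, whereas we need $O(C\sqrt\alpha)$.

Theorem 5 is immediate unless $\delta\le\delta_0$, where $\delta_0$ is a small universal constant. We assume this in Lemmas 9–12. Let $A$ and $B$ be the minimum and maximum of $\Psi$ on the unit sphere of $Y$, so $1\le A\le B\le C$, and put
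$$\eta=\delta/A.$$
For a subspace $E\subseteq Y$, the convex envelope
$$N_E(y)=\inf\Big\{\sum_j\Psi(y_j):\ y_j\in E,\ \sum_jy_j=y\Big\}$$
is a norm on $E$, and $A\|\cdot\|\le N_E\le\Psi$.

The term $\|y-Py\|$ in (2) forces the level sets of $\Psi$ to curve.

**Lemma 9.** *On every plane $H\subseteq Y$ we have $\Psi\le N_H+\delta\|\cdot\|\le(1+\eta)N_H$. If $z,x\in H$ are unit vectors with $\|z+tx\|\ge1$ for all $t$, then*
$$N_H(z+x)+N_H(z-x)-2N_H(z)\ge c/\delta.$$
*Consequently $A\ge c/\delta$.*

The adversary can rotate a plane in $m$ small steps through half a turn about one of its lines. The resulting product of projections is almost a reflection of the plane, and it barely increases $\Psi$.

**Lemma 10.** *Let $d\ge3$, let $H\subset Y$ be a plane, let $0\ne e\in H$, and let $m\ge1$ be an integer with $m\eta\le1$. There is a linear map $T:H\to H$ that fixes $e$ and acts on $H/\mathbb Re$ as multiplication by $-\lambda$, where $|1-\lambda|\le K(1/m+m\eta)$. For all $t\in\mathbb R$ and $w\in H$,*
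$$\Psi(T(te+w))\le\Psi(te+w)+m\delta\|te\|+3m\eta\,\Psi(w).\tag{3}$$

We use these reflections twice. Globally, they show that $\Psi$ is nearly Euclidean on planes.

**Lemma 11.** *If $d\ge3$, every plane in $Y$ carries a Euclidean norm with $|y|\le\Psi(y)\le(1+K\sqrt\eta)|y|$.*

Locally, near a direction in which $\Psi$ is much larger than $\|\cdot\|$, the errors in (3) are very small. We use this to show, one scale at a time, that the level set is quadratically flat there. Comparing with the curvature forced by Lemma 9 gives the key estimate.

**Lemma 12.** *If $d\ge3$, then $B\le K\delta A^2$.*

Since $B\le C$, this yields $B/A\le K\sqrt{\delta B}\le KC\sqrt\alpha$, which is the distortion bound we need.

### 4.2 Examples

**The norms $\ell_1$ and $\ell_\infty$.** The optimal memoryless ratio is $\Theta(\min\{\sqrt{d/\alpha},1/\alpha\})$. Up to constants, Euclidean Greedy OBD is optimal for $d\le1/\alpha$, and jumping to the minimizer is optimal for larger $d$. With memory, ratio $d+1$ is available for every $\alpha$ (Sellke, 2020).

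**Nearly Euclidean norms.** In infinite-dimensional $\ell_p$ with $p$ near $2$, the ratio is $\Theta(\alpha^{-1/2}+|p-2|/\alpha)$. For $p=2$, Corollary 7 recovers Lin's lower bound without assuming rotation invariance.

**Sharpness of (1).** The spaces $\ell_p^d$ attain the left side of (1). The spaces $\ell_1^k\oplus_2\ell_2^{d-k}$ have $D=\sqrt k$ and attain the right side, by Theorem 5 with $Y=\ell_1^k$. So neither side can be improved, beyond constants, in terms of $d$, $D$ and $\alpha$ alone.

## 5 A Lower Bound without Invariance

OBD with a general mirror map does not commute with translations. To cover such rules, we prevent hidden memory in a different way, by letting the adversary perturb the state at a price.

**Definition 13.** An arbitrary rule $\mathcal A(x,f)$ is **$C$-competitive with noise sensitivity $L$** if the following holds. For every instance and all $\xi_1,\dots,\xi_T\in X$, the points $x_t=\mathcal A(x_{t-1}+\xi_t,f_t)$ satisfy
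$$\sum_t\big(f_t(x_t)+\|x_t-x_{t-1}-\xi_t\|\big)\le C\cdot\mathrm{cost}(OPT)+L\sum_t\|\xi_t\|.$$

Any guarantee proved round by round with a potential that is $L$-Lipschitz in the algorithm's position holds in this form. This includes the potential $C\|x_t-x_t^*\|$ that Chen et al. use for general mirror maps.

**Theorem 14.** *For each $p\in[1,\infty]\setminus\{2\}$ there is $c_p>0$ with the following property. For every $\alpha$ and every $L<\infty$, if $d$ is large enough, then every rule on $\ell_p^d$ that is $C$-competitive with noise sensitivity $L$ has $C\ge c_p/\alpha$.*

The sensitivity $L$ may be an arbitrarily large function of $\alpha$. The proof, in Appendix H, finds a three-dimensional affine subspace on which the potential depends on the algorithm's position essentially only through its distance from the adversary. Kakutani's theorem then applies directly.

## Appendix A. Proofs of Theorem 3 and Corollary 4

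The distance from $x_{t-1}$ to $\{f_t\le f_t(v_t)+l\}$ is convex and nonincreasing in $l$. It is continuous at $l=0$ because the set lies within $l/\alpha$ of $v_t$. Hence exactly one $l$ satisfies the balance condition. The nearest point is also unique, so the algorithm is well defined and satisfies Definition 2.

Subtracting a constant from $f_t$ does not affect the algorithm, so assume $f_t(v_t)=0$. Let $(y_t)$ be any trajectory with $y_0=x_0$. We use the potential $W\|x_t-y_t\|$. The adversary's move raises it by at most $W\|y_t-y_{t-1}\|$. Put
$$M=\|x_t'-x_{t-1}\|,\quad R=\|y_t-x_{t-1}\|,\quad r=\|y_t-x_t'\|,\quad \rho=\|y_t-v_t\|\le f_t(y_t)/\alpha.$$
The algorithm pays at most $2M+\tau(r+\rho)$, and $\|x_t-y_t\|\le(1-\tau)r+\tau\rho$. So its cost, plus the change in potential caused by its move, is at most
$$\big[\,2M+W(r-R)-16r/W\,\big]+(W+1)\tau\rho.\tag{4}$$
The last term is at most $21f_t(y_t)/(W\alpha)$. We bound the bracket in two cases.

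1. **$f_t(y_t)\ge M$.** Since $r-R\le M$, the bracket is at most $(W+2)f_t(y_t)$.

2. **$f_t(y_t)<M$.** Then $y_t$ lies in the sublevel set. With $a=x_t'-x_{t-1}$ and $w=y_t-x_t'$, optimality of $x_t'$ gives $\langle Ja,w\rangle\ge0$. For $s\in[0,1]$,
$$\tfrac{d}{ds}\tfrac12\|w+sa\|^2=\langle J(w+sa),a\rangle\ge\langle Ja,w+sa\rangle-\varepsilon M(r+R)\ge sM^2-\varepsilon M(r+R).$$
Integrating and using $R+r\le2r+M$, we get $R-r\ge M^2/(2r+M)-2\varepsilon M$. Hence
$$2M+W(r-R)\le4M-\frac{WM^2}{2r+M}.$$
If $M\ge2r$, the right side is nonpositive. Otherwise it is at most $4M-WM^2/(4r)\le16r/W$. Either way, the bracket is nonpositive.

Summing over $t$ proves Theorem 3.

For the corollary, take $W=\min\{\alpha^{-1/2},1/\varepsilon\}$. If $W\ge8$, Theorem 3 gives ratio $O(\alpha^{-1/2}+\varepsilon/\alpha)$. If $W<8$, then $\alpha^{-1/2}+\varepsilon/\alpha\ge1/(8\alpha)$, and the $2/\alpha$-competitive rule $x_t=v_t$ gives the same bound.

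If a Hilbert norm satisfies $|\cdot|\le\|\cdot\|\le D|\cdot|$, then the costs are also $\alpha$-polyhedral for $|\cdot|$. Running the algorithm in that norm gives ratio $O(D/\sqrt\alpha)$. Together with the rule $x_t=v_t$, this proves the first assertion.

Now consider $\ell_p$, and let $\theta=|1/2-1/p|$. If $p\notin[3/2,3]$, then $\theta>1/6$ and the rule $x_t=v_t$ suffices. Otherwise $|u-u^{p-1}|\le|p-2|\sqrt u\,|\ln u|\le|p-2|$ on $[0,1]$. For unit vectors $x,y$ this gives
$$|\langle Jx,y\rangle-\langle Jy,x\rangle|\le\sum_i\big||x_i|^{p-1}|y_i|-|y_i|^{p-1}|x_i|\big|\le|p-2|\sum_i\max\{|x_i|,|y_i|\}^p\le2|p-2|.$$
Thus $\varepsilon\le12\theta$. ∎

## Appendix B. Proof of Lemma 8

We use the standard potential associated with a competitive algorithm:
$$\Psi(x,y)=\sup\Big\{\mathrm{cost}(ALG\text{ started at }x)-C\sum_{t=1}^T\big(f_t(y_t)+\|y_t-y_{t-1}\|\big)\Big\}.$$
The supremum is over $T\ge0$, cost sequences, and trajectories with $y_0=y$. Then $\Psi\ge0$, $\Psi(x,x)=0$, and $\Psi$ is $C$-Lipschitz in $y$.

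By Definition 2, $\Psi(x,y)$ is an absolutely homogeneous function of $y-x$, which we write as $\Psi(y-x)$. In particular it is continuous in $x$, and $\Psi(y)\le C\|y\|$.

Restricting the supremum to $f_1=f$ and $y_1=y$ shows that $a=\mathcal A(x,f)$ satisfies
$$\|a-x\|+f(a)+\Psi(a,y)\le\Psi(x,y)+Cf(y).\tag{5}$$

Let $F$ be a finite-dimensional affine subspace, and let $v$ be a point of $F$ nearest to $x$. Apply (5) to the $\alpha$-polyhedral function $f(y)=\alpha\|y-v\|+k\,\mathrm{dist}(y,F)$, and call the response $a_k$. Taking $y=v$ gives
$$\|a_k-x\|+k\,\mathrm{dist}(a_k,F)\le C\|v-x\|.$$
So, as $k\to\infty$, a subsequence converges to some $a\in F$. Passing to the limit in (5), for every $y\in F$ we have
$$\|a-x\|+\Psi(a,y)\le\Psi(x,y)+\alpha C\|y-v\|\le\Psi(x,y)+\delta\|y-x\|.\tag{6}$$

With $x=0$ and $F=\{y\}$, the first inequality gives $\Psi(y)\ge\|y\|$.

Finally, write $H=\ker g$ with $g\in E^*$. Take $x=0$ and $F=\{y\in E:g(y)=1\}$, and set $Py=y-g(y)a$. Then (6) is (2) for $g(y)=1$. Homogeneity extends it to $g(y)\ne0$, and it is trivial when $g(y)=0$. ∎

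## Appendix C. Proof of Lemma 9

Write $N=N_H$. Let $0\ne y=\sum_jy_j$ in $H$. Let $P$ be the projection of $H$ onto $\mathbb Ry$ from Lemma 8, and write $Py_j=\mu_jy$. Since $\|y_j\|\le\|Py_j\|+\|y_j-Py_j\|$ and $\delta\le1$, inequality (2) gives
$$|\mu_j|\big(\Psi(y)-\delta\|y\|\big)\le\Psi(y_j).$$
Summing and using $\sum_j\mu_j=1$ yields $\Psi(y)\le N(y)+\delta\|y\|$. Also $\delta\|y\|\le\eta N(y)$, which proves the first claim.

Now let $y=z+sx$ with $|s|\le1$, and write $Px=\mu y$ for the corresponding projection. The hypothesis on $z,x$ gives $\|x-\mu y\|\ge|\mu|$, and the triangle inequality gives $\|x-\mu y\|\ge1-2|\mu|$. Hence $\|x-Px\|\ge1/3$.

Let $n=\lfloor1/(36\delta)\rfloor$ and $h=1/n$. Since $\|y\pm hx\|\le3$, inequality (2) and the first claim give
$$|1\pm h\mu|\,N(y)+h/3\le N(y\pm hx)+6\delta.$$
Adding the two inequalities,
$$N(y+hx)+N(y-hx)-2N(y)\ge2h/3-12\delta\ge h/3.$$
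Sum this over $s=jh$, $|j|<n$, with weights $n-|j|$. The left side telescopes to $N(z+x)+N(z-x)-2N(z)$. The right side becomes $n/3\ge c/\delta$.

For every unit vector $x\in H$ there is a unit vector $z\in H$ at distance one from $\mathbb Rx$. The second difference just bounded is at most $2N(x)\le2\Psi(x)$. Hence $A\ge c/\delta$. ∎

## Appendix D. Proof of Lemma 10

Choose a three-dimensional $E$ with $H\subset E\subseteq Y$. Give the plane $E/\mathbb Re$ the quotient norm $|\cdot|$ of $N_E$. Parametrize its unit circle by arc length in this norm, as $\gamma$, with $\gamma(0)\in H/\mathbb Re$. Let $\ell$ be half the perimeter, so $\gamma(s+\ell)=-\gamma(s)$. By Gołąb's theorem, the unit circle of a normed plane has perimeter at most $8$, so $\ell\le4$.

Put $u_i=\gamma(i\ell/m)$, and let $H_i\subset E$ be the preimage of $\mathbb Ru_i$. Then $H_0=H_m=H$. Let $P_i:E\to H_i$ be given by Lemma 8, and set
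$$T=P_m\cdots P_1|_H.$$

Each $P_i$ fixes $e$ and satisfies $\Psi(P_iy)\le(1+\eta)\Psi(y)$. It therefore acts on the quotient as $u\mapsto h_i(u)u_i$, where $h_i$ is a functional of norm at most $1+\eta$ with $h_i(u_i)=1$. Thus $T$ acts on $H/\mathbb Re$ as $-\lambda$, where
$$\lambda=\prod_{i=1}^mh_i(u_{i-1}),\qquad|\lambda|\le(1+\eta)^m\le1+2m\eta.$$

For a lower bound on $\lambda$, let $\Delta_i=u_{i+1}-2u_i+u_{i-1}$. Then
$$h_i(u_{i-1})=2-h_i(u_{i+1})+h_i(\Delta_i)\ge1-\eta-2|\Delta_i|.$$
For almost every $s$, convexity places the unit vectors $\gamma'(s+i\ell/m)$, $0\le i\le m$, in order along half of the unit circle. Therefore
$$\sum_{i=1}^m|\Delta_i|\le\int_0^{\ell/m}\sum_{i=1}^m\big|\gamma'(s+i\ell/m)-\gamma'(s+(i-1)\ell/m)\big|\,ds\le\frac{\ell^2}m\le\frac{16}m.$$
If $m\eta+32/m\le1$, it follows that $\lambda\ge1-m\eta-32/m$. Otherwise, the required bound on $|1-\lambda|$ follows from $|\lambda|\le3$.

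Finally, the successive images of $te+w$ are $te+w_i$, where $w_i=P_i\cdots P_1w$ and $\Psi(w_i)\le3\Psi(w)$. By (2), each projection raises $\Psi$ by at most $\delta\|te+w_i\|\le\delta\|te\|+3\eta\Psi(w)$. Summing gives (3). ∎

## Appendix E. Proof of Lemma 11

Let $\Omega$ be the unit ball of $N=N_H$. Choose coordinates on $H$ in which $\int_\Omega yy^{\top}dy=I$, and let $|\cdot|$ be the Euclidean norm in these coordinates. Comparing $\Omega$ with its John ellipse shows that $c|y|\le N(y)\le K|y|$.

Fix $e\ne0$ and apply Lemma 10 with $m=\lceil\eta^{-1/2}\rceil$. Then $|\det T|=|\lambda|=1+O(\sqrt\eta)$. By (3) with $t=0$ and Lemma 9, $T\Omega\subseteq(1+K\sqrt\eta)\Omega$. Hence
$$|\det T|\,TT^\top=\int_{T\Omega}yy^\top dy\preceq(1+K\sqrt\eta)^4I.$$
So both singular values of $T$ are $1+O(\sqrt\eta)$.

In an orthonormal basis beginning with $e/|e|$, the matrix of $T$ is $\begin{pmatrix}1&b\\0&-\lambda\end{pmatrix}$. The off-diagonal entry of $T^\top T$ is $b$, so $b=O(\sqrt\eta)$. Thus $T$ is within $O(\sqrt\eta)$ of the orthogonal reflection that fixes $e$.

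It follows that every orthogonal reflection increases $N$ by a factor of at most $1+K\sqrt\eta$. Any two Euclidean unit vectors are exchanged by such a reflection, so $N$ is constant on the Euclidean circle up to this factor. Rescaling $|\cdot|$ and using $N\le\Psi\le(1+\eta)N$ completes the proof. ∎

## Appendix F. Proof of Lemma 12

If $B\le8A$, the claim follows from $A\ge c/\delta$. So assume $B>8A$.

**Choosing coordinates.** Let $H$ be a plane containing unit vectors at which $\Psi$ equals $A$ and $B$. Put $N=N_H$ and $B'=\max_HN/\|\cdot\|$. By Lemma 9, $B'\ge B-\delta\ge B/2\ge4A$.

Choose $z\in H$ with $N(z)=1$ and $\|z\|=1/B'$. Choose a tangent direction $x\in H$ at $z$, meaning that $N(x)=1$ and $N(z+tx)\ge1$ for all $t$. Then also $\|z+tx\|\ge1/B'=\|z\|$ for all $t$.

Some $y\in H$ has $N(y)=1$ and $\|y\|=1/A$. Writing $y=\mu z+\nu x$, we have $|\mu|\le1$ and $|\nu|\le2$. Thus $1/A\le1/B'+2\|x\|$, and
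$$\frac1{4A}\le\|x\|\le\frac1A,\qquad s_0:=\frac{\|z\|}{\|x\|}\le\frac{8A}B.\tag{7}$$

Define
$$\varphi(s)=N(z+sx)-1,\qquad\sigma(s)=\varphi(s)+\varphi(-s).$$
The function $\varphi$ is convex and nonnegative, and $\varphi(0)=0$. So $\sigma(s)/s$ is nondecreasing for $s>0$, and it is at most $2$. Lemma 9, applied to $z/\|z\|$ and $x/\|x\|$, gives $\sigma(s_0)\ge c\|z\|/\delta$. By (7),
$$\sigma(s)\ge\frac{c\,s}{A\delta}\qquad(s\ge s_0).\tag{8}$$

**A doubling inequality.** Put $\epsilon_s=s+\sqrt{\eta/s}$. We claim that there is a universal $c_1>0$ such that
$$4\sigma(s)\le\sigma(2s)+K\epsilon_s\big(\sigma(8s)+s^2\big)\qquad\text{whenever }s\ge s_0\text{ and }\epsilon_s\le c_1.\tag{9}$$

Let $b=s/2$. Apply Lemma 10 with $e=z+bx$ and $m=\lceil\sqrt{s/\eta}\rceil$. Then $m\eta\le2s\epsilon_s\le1$ and $|1-\lambda|\le K\epsilon_s$. Write $Tx=\kappa e-\lambda x$. By (3), $N(Tx)\le4\Psi(x)\le8$. Since $N(e)\ge1$, we get $|\kappa|\le K$.

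Let $|r|\le3s/2$. Both $\|e\|$ and $\|e+rx\|$ are at most $\|z\|+2s\|x\|\le3s/A$. Hence (3) and Lemma 9 give
$$N(T(e+rx))\le N(e+rx)+Km\eta s\le1+\varphi(b+r)+K\epsilon_ss^2.\tag{10}$$

On the other hand, $T(e+rx)=(1+\kappa r)(z+r'x)$, where
$$r'=b-\frac{\lambda r}{1+\kappa r}=b-r+O(s\epsilon_s).$$
If $c_1$ is small enough, then $1+\kappa r\ge1/2$ and $|r'|\le4s$. On $[-4s,4s]$, the function $\varphi$ is bounded by $\sigma(8s)$ and has Lipschitz constant at most $\sigma(8s)/(4s)$. Therefore
$$N(T(e+rx))=(1+\kappa r)(1+\varphi(r'))=1+\kappa r+\varphi(b-r)+O\big(\epsilon_s\sigma(8s)\big).$$

Comparing with (10), for both $r$ and $-r$, gives
$$|\varphi(b+r)-\varphi(b-r)-\kappa r|\le\mathcal E:=K\epsilon_s\big(\sigma(8s)+s^2\big).$$
Use this at $r=3s/2$ and at $r=s/2$ to eliminate $\kappa$. The result is
$$3\varphi(s)+\varphi(-s)\le\varphi(2s)+4\mathcal E.$$
Replacing $x$ by $-x$ gives $3\varphi(-s)+\varphi(s)\le\varphi(-2s)+4\mathcal E$. Adding the two proves (9).

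**Iterating over scales.** Let $s_1=\max\{s_0,4\eta/c_1^2\}$. For $s=2^js_1$ with $j\ge0$, define
$$Q(s)=1+\sup_{i\ge0}\frac{\sigma(2^is)}{(2^is)^2}.$$
If $s>c_1/2$, then $Q(s)\le1+4/c_1$. Otherwise $\epsilon_s\le c_1$, and (9) gives $Q(s)\le(1+K\epsilon_s)Q(2s)$.

The sum of $\epsilon_s$ over these dyadic scales in $[s_1,c_1/2]$ consists of two geometric series, so it is $O(1)$. Hence $Q(s_1)\le K$, and so $\sigma(s_1)\le Ks_1^2$.

Together with (8), this gives $s_1\ge c/(A\delta)$. If $\delta_0$ is small enough, the quantity $4\eta/c_1^2=4\delta/(c_1^2A)$ is smaller than $c/(A\delta)$. So $s_1=s_0$, and (7) gives $8A/B\ge c/(A\delta)$, as required. ∎

## Appendix G. Proof of Theorem 5

Put $\theta=\log D/\log d\le1/2$. If $\delta>\delta_0$, then $C\ge c/\alpha$ and we are done. Otherwise Lemma 9 gives $C\ge A\ge c/(\alpha C)$, so
$$C\ge c/\sqrt\alpha.\tag{11}$$
This settles the case $d=2$, in which $D\le\sqrt2$. Assume $d\ge3$.

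We use the following combination of two published results. Kwapień (1972) bounds the distance to Hilbert space by the product of the type 2 and cotype 2 constants. Tomczak-Jaegermann (1979) shows that $d$ vectors determine these constants, up to a universal factor, in dimension $d$.

> *Let $N$ be a norm on $\mathbb R^d$. Suppose that for all $y_1,\dots,y_d$, with independent uniform signs,*
> $$\Lambda^{-1}\sum_iN(y_i)^2\le\mathbb E\,N\Big(\sum_i\pm y_i\Big)^2\le\Lambda\sum_iN(y_i)^2.\tag{12}$$
> *Then $D(\mathbb R^d,N)\le K\Lambda$.*

By Lemma 11, there is $\rho=1+K\sqrt\eta$ such that all $y,y'\in Y$ satisfy $\Psi(y+y')\le\rho(\Psi(y)+\Psi(y'))$ and
$$\rho^{-1}\big(\Psi(y)^2+\Psi(y')^2\big)\le\frac{\Psi(y+y')^2+\Psi(y-y')^2}2\le\rho\big(\Psi(y)^2+\Psi(y')^2\big).$$
Let $k=\lceil\log_2d\rceil$. Repeatedly splitting a signed sum into two independent halves shows that $\Psi$ satisfies (12) with $\Lambda=\rho^k$.

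By Carathéodory's theorem, $d$ terms suffice in the definition of $N_Y$. The same splitting therefore gives $N_Y\le\Psi\le\rho^kN_Y$. So $N_Y$ satisfies (12) with $\Lambda=\rho^{3k}\le d^{K\sqrt\eta}$. Writing $\Delta=B/A$, we conclude that
$$D\le K\Delta\,d^{K\sqrt\eta}.$$

Lemma 12 says that $\Delta\le K\delta A$. This has two consequences:
$$\Delta^2\le K\delta B\le K\alpha C^2,\qquad\eta=\delta/A\le K\delta^2/\Delta.$$
By the second, there is a universal $K_1\ge1$ with
$$D\le K_1\Delta\,d^{K_1\delta/\sqrt\Delta}.$$
There are now two cases.

1. **$K_1\delta\ge\theta/2$.** Then $C\ge c\theta/\alpha$. Together with (11), this gives $C\ge c(\alpha^{-1/2}+\theta/\alpha)$.

2. **$K_1\delta<\theta/2$.** Then $D^{1-1/(2\sqrt\Delta)}\le K_1\Delta$. Since $\Delta\ge1$,
$$D\le(K_1\Delta)^{1+1/\sqrt\Delta}\le K\Delta\le KC\sqrt\alpha.$$

In both cases the stated bound holds. ∎

## Appendix H. Proof of Theorem 14

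Since $\ell_\infty^{2^n}$ contains $\ell_1^n$ isometrically, it suffices to treat spaces that contain $\ell_p^n$, with $p<\infty$ and $n$ large.

We need a Ramsey-type lemma. Its proof adapts known ideas: concentration of measure combined with vectors spread over many scales (Matoušek and Rödl, 1995), and almost invariant random translations (Pestov, 2002).

**Lemma 15.** *Given $p<\infty$ and $\Lambda,R>0$, there is $n$ with the following property. Let $\Psi:\ell_p^n\times\ell_p^n\to\mathbb R$ be $\Lambda$-Lipschitz in each argument. Then some affine map $U:\ell_p^3\to\ell_p^n$ changes all distances by a factor in $[1/2,2]$ and satisfies*
$$|\Psi(Ux,Uy)-\Psi(U0,Uy)|\le1/4\qquad\text{whenever }\|y-x\|=\|y\|\le R.$$

*Proof.* Fix $\epsilon=1/(100\Lambda)$.

**A distribution that depends essentially only on the norm.** Let $j$ be uniform on $\{1,2,3\}$. Let $s$ be independent and symmetric, with $\Pr(|s|>u)=u^{-p}$ for $u\ge1$. Put $G_y=3^{1/p}y_js$ and $u_0=3^{1/p}R$. For $\|y\|\le R$ and $u\ge u_0$,
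$$\Pr(|G_y|>u)=\|y\|^pu^{-p}.$$
So if $\|y\|=\|y'\|\le R$, the laws of $G_y$ and $G_{y'}$ agree outside $[-u_0,u_0]$. For $t>\max\{1,u_0\}$, the variables $G_y\mathbf 1_{|G_y|\le t}$ and $G_{y'}\mathbf 1_{|G_{y'}|\le t}$ can therefore be coupled to differ by at most $2u_0$.

Replacing the cutoff $|G_y|\le t$ by $|s|\le t$ changes the variable by an amount whose $p$-th moment is at most $\sup_{0<a\le u_0}p\,a^p|\ln a|$. This bound does not depend on $t$. Define
$$h_y=(p\ln t)^{-1/p}\,G_y\mathbf 1_{|s|\le t}.$$
Then $h_y$ is linear in $y$, and $\mathbb E|h_y|^p=\|y\|^p$. Fix $t$ so large that $h_y$ and $h_{y'}$ can be coupled within $\epsilon$ in $L_p$ whenever $\|y\|=\|y'\|\le R$. Let $b$ bound $|h_y|$ for all $\|y\|\le2R$.

**A random translation.** Let $\zeta$ be uniform on $[-S,S]$ and independent of $(j,s)$. Given $n$ independent copies of $(\zeta,j,s)$, set
$$Ux=n^{-1/p}\big(\zeta^{(i)}+h_x^{(i)}\big)_{i\le n}.$$
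Fix $x,y$ with $\|y-x\|=\|y\|\le R$, and let $Z=\zeta+h_y$. Up to the factor $n^{-1/p}$, the coordinates of $(Ux,Uy)$ are independent copies of $(Z-h_{y-x},Z)$. Those of $(U0,Uy)$ are independent copies of $(Z-h_y,Z)$.

With probability $1-b/S$ we have $|Z|\le S-b$. Given such a value of $Z$, the pair $(j,s)$ has its original law. For $S$ large, we can therefore couple the two coordinate distributions so that their second entries agree and their first entries are within $2\epsilon$ in $L_p$. Hence, for every $n$,
$$|\mathbb E\,\Psi(Ux,Uy)-\mathbb E\,\Psi(U0,Uy)|\le2\Lambda\epsilon=1/50.$$

**Concentration.** Changing $k$ of the $n$ samples changes $\Psi(Ux,Uy)$ by at most $4\Lambda(S+b)(k/n)^{1/p}$. By concentration in product spaces, a random sample lies within Hamming distance $n^{2/3}$ of any given set of probability at least $1/2$, except with probability $o(1)$.

Apply this to the sets on which $\Psi(Ux,Uy)$ is at most, and at least, its median. Since the total oscillation is bounded, $\Psi(Ux,Uy)$ minus its mean tends to zero in probability, uniformly in $\Psi$. The same holds for $\Psi(U0,Uy)$.

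Also, $\|Ux-Uy\|^p=\sum_{r=1}^3w_r|x_r-y_r|^p$, where each $w_r\to1$ by the law of large numbers. So, for large $n$, some realization of $U$ has the required distortion and satisfies the desired inequality with $1/8$ in place of $1/4$ on a finite $\epsilon$-net of the compact set of pairs $(x,y)$. The Lipschitz property extends the bound to all pairs. ∎

We now prove the theorem. We may assume $C\le1/\alpha$.

Define $\Psi(x,y)$ as in Appendix B, but use the cost in Definition 13, subtract $L\sum_t\|\xi_t\|$, and take the supremum over the noise as well. A change of starting point can be absorbed into $\xi_1$, so $\Psi$ is $L$-Lipschitz in $x$. It remains nonnegative, zero on the diagonal, and $C$-Lipschitz in $y$. The derivation of (5) and (6) used no other properties, so both still hold.

The space $\ell_p^3$ is not Euclidean. By Kakutani's theorem and compactness, there are a norm-one functional $g$ and a number $\beta=\beta_p\in(0,1]$ such that every projection onto $\ker g$ has norm at least $1+\beta$.

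Take $U$ from Lemma 15 with $\Lambda=\max\{L,1/\alpha\}$ and $R=4/(\alpha\beta)$. Apply (6) to $x=U0$ and $F=U(\{g=1\})$. We obtain $a\in\ell_p^3$ with $g(a)=1$ and
$$\tfrac12\|a\|+\Psi(Ua,Uy)\le\Psi(U0,Uy)+2\delta\|y\|\qquad\text{whenever }g(y)=1.\tag{13}$$
The first inequality of (6), evaluated at the nearest point $v$, gives $\|Ua-U0\|\le2C$. Thus $1\le\|a\|\le4/\alpha$.

The map $w\mapsto w-g(w)a$ is a projection onto $\ker g$. So some unit vector $w$ has $\|w-g(w)a\|\ge1+\beta$, which forces $|g(w)|\,\|a\|\ge\beta$. The point $y_1=w/g(w)$ then satisfies $\|y_1\|\le\|a\|/\beta$ and $\|y_1-a\|>\|y_1\|$.

By continuity, some $y$ on the segment from $y_1$ to $a$ satisfies
$$g(y)=1,\qquad\|y-a\|=\|y\|\le\|a\|/\beta\le R.$$
For this $y$, Lemma 15 and (13) give $\frac12\|a\|\le\frac14+2\delta\|a\|/\beta$. Since $\|a\|\ge1$, we get $\delta\ge\beta/8$, that is, $C\ge\beta_p/(16\alpha)$. ∎
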